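# Minimax-Optimal Regret for Imitation Learning with Double Exploration, without a Curiosity Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that aims to surpass its demonstrator can add a curiosity reward to the adversarial imitation objective. For this objective, Zhao et al. (2025) gave the regret bound $\tilde O(H^{8/3}(d\log\mathcal N)^{1/3}T^{2/3}+\epsilon_ET)$. Here $H$ is the horizon, $T$ is the number of episodes, $d$ and $\mathcal N$ are the generalized Eluder dimension and covering number of the value class, and $\epsilon_E$ is the error of the demonstrations. We improve the bound to
$$\tilde O\big(\sqrt{H^3d\log\mathcal N\cdot T}+H^6d^2\log\mathcal N\big)+2\epsilon_ET$$
and prove that both the leading term and the demonstration term are optimal. The bound holds for affine reward classes of any dimension, and for convex classes of dimension up to $H\log\mathcal N$. We also remove the oracle for the expected curiosity reward, which depends on the unknown transitions. The rate is unchanged for squared-distance prediction losses, and it remains of order $\sqrt T$ for every bounded loss. The results are statistical: our planning step is not computationally efficient.

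## 1 Introduction

Imitation learning replaces the reward signal of reinforcement learning (RL) with expert demonstrations. When these are few or imperfect, matching them is a modest goal. Zhao et al. (2025) therefore introduced Imitation Learning with Double Exploration (ILDE), which also rewards transitions that a model fitted to the demonstrations predicts badly. Their main theorem gives $T^{2/3}$ regret under nonlinear function approximation.

That theorem leaves two questions. The first is the optimal rate. For a fixed reward, variance-weighted regression attains regret $\sqrt{H^3d\log\mathcal N\cdot T}$, with weights that track one fixed optimal value function. In imitation the reward changes in every episode and need not converge, so weights chosen for one reward may be wrong for the next. The second question concerns the curiosity reward. ILDE takes its expectation as an input, although the expectation is over the unknown transition kernel.

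We address both questions with one algorithm, ILDE with Variance-adaptive Tests (ILDE-VT). Its analysis rests on the fact that earlier policies are, on average, nearly optimal for later rewards. A later value function is therefore close to the tangent plane, in the reward parameter, of an earlier policy's value. The slope of this plane satisfies a law of total variance with no dimension factor. This gives one set of weights that serves all later rewards. The weights appear only in the proof.

Our contributions are as follows.

- In Section 4, we prove the regret bound for ILDE-VT (Theorem 4.7). The leading term of the interaction complexity falls from $H^8d\log\mathcal N/\epsilon^3$ to $H^3d\log\mathcal N/\epsilon^2$. To our knowledge, this is the first model-free imitation guarantee with nonlinear function approximation that is optimal jointly in $H$, $d$, $\log\mathcal N$ and $T$.
- We prove a matching lower bound (Theorem 4.9). Its leading term persists with a curiosity oracle and unlimited demonstrations.
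- In Section 5, we obtain $\sqrt T$ regret without the oracle for an arbitrary bounded prediction loss (Theorem 5.1).

## 2 Related Work

**Guarantees for online imitation.** Square-root rates are known for tabular MDPs (Shani et al., 2022). For linear MDPs of dimension $k$, Viano et al. (2024) use $\tilde O(H^4k^3/\epsilon^2)$ episodes. The closest model-free result for general classes is OPT-AIL (Xu et al., 2024). It uses $\tilde O(H^4d_{\rm GEC}\log(\mathcal N_{\mathcal Q}\mathcal N_{\mathcal R})/\epsilon^2)$ episodes, which becomes $\tilde O(H^5k^2/\epsilon^2)$ in linear MDPs. It allows stagewise reward classes and a weaker completeness condition than ours. Our leading term in linear MDPs is $\tilde O(H^3k^2/\epsilon^2)$. Like these last two works, we pair a no-regret reward player with an optimistic best response.

Li et al. (2025) prove second-order bounds that depend on the entropies of a transition model class and of the reward class. Our assumptions bound neither. Zhou et al. (2026) obtain fast rates for a different objective, in which both players are regularized.

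**Variance-aware RL.** Building on Azar et al. (2017), Agarwal et al. (2023) and Zhao et al. (2024) attain the leading term $\sqrt{H^3d\log\mathcal N\cdot T}$ for a fixed reward, given a bonus class of bounded entropy. We instead use global optimism as in Jin et al. (2021). Our tests follow the empirical Bernstein confidence sets of Zhang et al. (2021), who also group samples by variance.

**Vector-valued objectives.** Euclidean imitation objectives are closely related to approachability. Yu et al. (2021) study the tabular case, Zhan et al. (2022) allow general function classes, and Lin et al. (2026) study concave utilities with linear function approximation.

## 3 Preliminaries

We use the model of Zhao et al. (2025). An episodic MDP has state space $\mathcal S$, a finite action set $\mathcal A$, horizon $H\ge2$, unknown kernels $\mathbb P_h$ and a fixed initial state $s_1$. Write $z=(s,a)\in\mathcal Z=\mathcal S\times\mathcal A$. For scalar or vector $V$, let
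$$\mathbb P_hV(z)=\mathbb E_{s'\sim\mathbb P_h(\cdot|z)}V(s'),\qquad \mathbb V_hV=\mathbb P_h\|V\|_2^2-\|\mathbb P_hV\|_2^2 .$$
Let $Mf(s)=\max_af(s,a)$, and let $J(\pi,r)$ be the expected return of $\pi$ under $r$. All functions and selections are assumed measurable. The letter $C$ denotes absolute constants, and $\tilde O$ hides logarithms of $H$, $T$, $|\mathcal A|$ and $1/\delta$.

The learner holds demonstrations from an expert $\pi^E$, which we treat as fixed. Their average return under $r$ is $\hat J_E(r)$. A model $\hat{\mathbb P}$ fitted to them, a prediction loss $\mathcal L$ and a weight $\lambda\ge0$ define the realized and expected **curiosity rewards**
$$c_h(z,s')=\lambda\,\mathbb E_{\hat s\sim\hat{\mathbb P}_h(\cdot|z)}\mathcal L(\hat s,s'),\qquad \bar c_h(z)=\mathbb E_{s'\sim\mathbb P_h(\cdot|z)}c_h(z,s').$$
We normalize so that $c_h\in[0,1]$. For a reward class $\mathcal R$, define
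$$\ell(\pi,r)=J(\pi^E,r)-J(\pi,r)-J(\pi,\bar c),\qquad \ell^*=\min_\pi\max_{r\in\mathcal R}\ell(\pi,r),$$
$$\mathrm{Regret}(T)=\max_{r\in\mathcal R}\sum_{t=1}^T\ell(\pi^t,r)-T\ell^*. \tag{1}$$

**Remark 3.1.** The regret decomposition of Zhao et al. (2025) controls (1). Their displayed definition can also be read as evaluating a minimizer $\pi^*$ at the same $r$ as the learner. The readings agree when $\lambda=0$ and $\mathcal R$ is symmetric, but in general the second admits no sublinear bound.

To see this, take one recurring state and three actions with features $(0,0)$, $(\frac12,\frac12)$, $(\frac12,-\frac12)$ and curiosity $0,1,1$. Let rewards be linear with parameter in the $\ell_1$ unit ball, and let the expert play the first action. Always playing the second action is optimal, and so is always playing the third. Their features are at $\ell_\infty$ distance 1. Under the second reading, every learner has regret at least $HT/2$ against one of them.

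The learner also knows classes $\mathcal F_h$ of functions $\mathcal Z\to[-H,H]$.

**Assumption 3.2 (Strong realizability).** For all $h$ and all $V:\mathcal S\to[-H,H]$, we have $\mathbb P_hV\in\mathcal F_h$.

**Definition 3.3 (Covers).** Let $\mathcal N$ be the largest sup-norm covering number of the $\mathcal F_h$ at scale $T^{-1/2}$, and put $\varepsilon=2T^{-1/2}$. Fix an internal $\varepsilon$-net $\mathcal G_h$ of $\{f\in\mathcal F_h:\|f\|_\infty\le H-h\}$ of size at most $\mathcal N$. Extend it to an $\varepsilon$-net $\mathcal C_h\subseteq\mathcal F_h$ of $\mathcal F_h$ of size at most $2\mathcal N$. Note that $\mathcal G_H=\{0\}$.

## 4 ILDE with Variance-Adaptive Tests

### 4.1 Algorithm

> **Algorithm 1 (ILDE-VT).** Input: $T$, a radius $\beta$, and $\theta^1\in\Theta$. For $t=1,\dots,T$:
>
> 1. Consider all tuples $(q_h,f_h)_{h\le H}$ with $q_h\in\mathcal B_h^t$ and $f_h\in\mathcal G_h$. Each defines $Q_h=u_h[\theta^t,q_h]+f_h$ and $V_h=MQ_h$.
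> 2. Among the tuples that pass the tests (5), choose one that maximizes $V_1(s_1)$ to within $\varepsilon$. If none passes, choose any. Mark the choice with a superscript $t$.
> 3. Play the deterministic greedy policy $\pi^t$ of $Q^t$, and observe $\tau^t=(z_1^t,\dots,z_H^t,s^t_{H+1})$.
> 4. Compute $\theta^{t+1}$ by (2).

We now define its three components.

**Imitation reward module.**

**Assumption 4.1 (Reward class).** We have $\mathcal R=\{r_\theta:\theta\in\Theta\}$, where $\Theta\subset\mathbb R^p$ is compact and convex with diameter at most 2, $|r_\theta|\le1$ and $\|\nabla_\theta r_\theta\|_2\le1$. For every trajectory, $\theta\mapsto\sum_hr_\theta(z_h)-\hat J_E(r_\theta)$ is convex.

**Remark 4.2.** This is the condition of Zhao et al. (2025), with the sign that their gradient step requires. Suppose it is imposed, with either sign, for all lists of state-action pairs in the roles of rollout and demonstration. Exchanging the roles shows that every $r_\theta(z)-r_\theta(z')$ is affine in $\theta$. Subtracting $r_\theta(z_0)$ for a fixed $z_0$ then makes the rewards affine without changing $\ell$. We call this the *affine case*. We treat the general convex case as well.

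**Assumption 4.3 (Demonstrations).** For all $r\in\mathcal R$, we have $|\hat J_E(r)-J(\pi^E,r)|\le\epsilon_E$.

Define the halved total reward $u_{\theta,h}=(r_\theta+\bar c_h)/2\in[-1,1]$, and set
$$\phi(\theta;\tau)=\sum_hu_{\theta,h}(z_h)-\tfrac12\hat J_E(r_\theta),\qquad \Phi(\pi,\theta)=\mathbb E_\pi\phi(\theta;\tau).$$
The gradient $\nabla_\theta\phi$ does not involve $\bar c$ and has norm at most $H$. The update is
$$\theta^{t+1}=\mathrm{proj}_\Theta\Big(\theta^t-\tfrac{2}{H\sqrt T}\nabla_\theta\phi(\theta^t;\tau^t)\Big). \tag{2}$$

**Curiosity module.** The next condition is weaker than knowing $\bar c$. Section 5 drops it altogether.

**Assumption 4.4 (Factorized curiosity).** The learner knows a probability measure $\nu$, functions $c_h^0,\alpha_{h,\xi}:\mathcal Z\to[-1,1]$ and functions $b_\xi:\mathcal S\to[-1,1]$ such that
$$\bar c_h=c^0_h+\int\alpha_{h,\xi}\,\mathbb P_hb_\xi\,d\nu(\xi).$$

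**Remark 4.5.** The *oracle case* $\alpha=0$ is the setting of Zhao et al. (2025). The assumption also holds, with no oracle, for $\mathcal L(\hat s,s')=\|\chi(\hat s)-\chi(s')\|^2$, where $\chi$ is a known map into the unit ball of a separable Hilbert space. This includes their squared prediction error on bounded states.

Indeed, Krivine's identity (Krivine, 1979; Alon and Naor, 2006) provides random sign functions $A,B$ on the unit ball with $\langle x,y\rangle=K_0\,\mathbb E[A(x)B(y)]$, where $K_0=\pi/(2\ln(1+\sqrt2))<2$. Expand the square. Give $\nu$-mass $4/5$ to the cross term and $1/5$ to $\|\chi(s')\|^2$. This verifies the assumption for $\lambda\le1/5$, and larger $\lambda$ only rescales the objective.

For $f\in\mathcal F_h$, let $\mathrm{SE}^t_{h,\xi}(f)=\sum_{i<t}(f(z_h^i)-Hb_\xi(s^i_{h+1}))^2$. The set $\mathcal B_h^t$ consists of the maps $q:\xi\mapsto q_\xi\in\mathcal C_h$ with
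$$\int\Big(\mathrm{SE}^t_{h,\xi}(q_\xi)-\min_{f\in\mathcal C_h}\mathrm{SE}^t_{h,\xi}(f)\Big)d\nu\le10H^2\beta. \tag{3}$$
Any $\theta\in\Theta$ and any map $q$ into $\mathcal C_h$ define a *candidate reward*
$$u_h[\theta,q]=\mathrm{clip}_{[-1,1]}\Big(\tfrac12\Big(r_\theta+c_h^0+\tfrac1H\int\alpha_{h,\xi}\,q_\xi\,d\nu\Big)\Big). \tag{4}$$

**Policy optimization module.** Define the test functions
$$\mathcal T_h=\Big\{\frac{f_3-f_4}{40\big((Hf_1-f_2^2)_++H+H|f_3-f_4|\big)}:\ f_1,\dots,f_4\in\mathcal C_h\Big\}.$$
This class is closed under negation and bounded by $1/(40H)$. A tuple passes at episode $t$ if, for all $h<H$ and $g\in\mathcal T_h$,
$$\sum_{i<t}g(z_h^i)\big(f_h(z_h^i)-V_{h+1}(s_{h+1}^i)\big)\le2\sum_{i<t}g(z_h^i)^2\Big[\big(f_h(z_h^i)-Mf_{h+1}(s^i_{h+1})\big)^2+H\Big]+3\beta. \tag{5}$$
Some $g$ is close to a multiple of the tuple's Bellman error divided by its own variance. Each tuple is thus tested with weights that suit it.

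### 4.2 Theoretical Analysis

**Definition 4.6 (Generalized Eluder dimension; Agarwal et al., 2023).** We use the unweighted form of Zhao et al. (2025), with regularizer $H^2$:
$$\dim_n(\mathcal F_h)=\sup_{z_1,\dots,z_n}\sum_{i=1}^n\min\Big\{1,\sup_{e\in\mathcal F_h-\mathcal F_h}\frac{e(z_i)^2}{H^2+\sum_{j<i}e(z_j)^2}\Big\}.$$
Set $d=\max\{1,H^{-1}\sum_h\dim_{HT}(\mathcal F_h)\}$.

The rewards enter the bound only through $\kappa=\kappa_r+\kappa_c$, where
$$\kappa_r=\begin{cases}\min\{p,\log(2|\mathcal A|)\}&\text{in the affine case,}\\ p&\text{otherwise,}\end{cases}\qquad \kappa_c=\begin{cases}0&\text{in the oracle case,}\\ \log(2|\mathcal A|)\log(2\mathcal N)&\text{otherwise.}\end{cases}$$

**Theorem 4.7 (Regret bound for Algorithm 1).** Let Assumptions 3.2, 4.1, 4.3 and 4.4 hold. For a large absolute constant $C_0$, set
$$\beta=C_0\log^2(2T)\big(\log(2\mathcal NHT/\delta)+\kappa/H\big).$$
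With probability at least $1-\delta$, for every $T'\le T$,
$$\mathrm{Regret}(T')\le C\min\Big\{H^2\sqrt{d\beta T},\ \ \sqrt{H^3d\beta T\log(2H)}+H^6d^2\beta\Big\}+2\epsilon_ET'.$$

**Remark 4.8.** In the affine case, $\beta=\tilde O(\log(2\mathcal N))$ for every $p$. The same holds for convex classes with $p\le H\log\mathcal N$. In these cases the first entry of the minimum already improves the bound of Zhao et al. (2025) by a factor $H^{2/3}(T/(d\log\mathcal N))^{1/6}$, up to logarithms, with no burn-in. That entry also holds with their $\dim_T$ in place of $\dim_{HT}$.

By the second entry, the uniform mixture of $\pi^1,\dots,\pi^T$ has worst-case loss at most $\ell^*+\epsilon+2\epsilon_E$ after $\tilde O(H^3d\beta/\epsilon^2+H^6d^2\beta/\epsilon)$ episodes.

**Theorem 4.9 (Lower bounds).** Both statements concern instances that satisfy all four assumptions, in the affine and oracle cases.

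(a) Let $K\ge2$, $L\ge1$ and $T\ge HKL^2$ be integers. There is a class with $d\le CKL\log(HT)$ and $\log\mathcal N\le L\log K+C\log(HT)$ such that every learner has expected regret $\Omega(L\sqrt{H^3KT})$ on some instance with $\epsilon_E=0$. This holds for any number of demonstrations.

(b) For $0\le\epsilon_E\le H$, every learner has expected regret at least $\epsilon_ET$ on some instance.

Since $L\sqrt{H^3KT}=\sqrt{H^3\cdot KL\cdot L\cdot T}$, the leading term of Theorem 4.7 is optimal up to logarithms throughout the range $d\gtrsim\log\mathcal N$.

## 5 Extension to Arbitrary Prediction Losses

For a general loss, we estimate $\bar c$ pointwise and freeze the estimate within phases. The switching rule is that of Zhao et al. (2024). Let $\beta'=\beta+\log|\mathcal A|$ and
$$D_h^t(z)^2=\sup_{e\in\mathcal F_h-\mathcal F_h}\frac{e(z)^2}{H+\sum_{i<t}e(z_h^i)^2}. \tag{6}$$

> **Algorithm 2.** A phase that begins at episode $t_0$ proceeds as follows.
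>
> 1. For each $h$ and $z$, let $\hat f_{h,z}$ minimize $\sum_{i<t_0}(f(z_h^i)-Hc_h(z,s_{h+1}^i))^2$ over $\mathcal C_h$. Set $\hat c_h(z)=\mathrm{clip}_{[0,1]}\big(\hat f_{h,z}(z)/H+7\sqrt{\beta'}D_h^{t_0}(z)\big)$.
> 2. Run fresh copies of Algorithm 1 for $1,2,4,\dots$ episodes. Each copy uses confidence level $\delta/(2T)$ and treats $\hat c$ as the known curiosity reward.
> 3. End the phase once $\sum_{t\ge t_0}\min\{1,D_h^{t_0}(z_h^t)^2\}\ge1$ for some $h$.

**Theorem 5.1.** Let Assumptions 3.2, 4.1 and 4.3 hold, and let $c_h\in[0,1]$ be arbitrary. With probability at least $1-\delta$, Algorithm 2 satisfies
$$\mathrm{Regret}(T)\le\tilde O\big(H^2d\sqrt{\beta'T}+H^7d^3\beta'\big)+2\epsilon_ET.$$

## 6 Conclusion

Curiosity-regularized imitation has the same leading minimax regret as RL with one known reward. Neither the changing discriminator nor the estimation of a squared-distance curiosity reward increases that term, up to logarithms.

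**Limitations.** Algorithm 1 solves a global optimistic planning problem, and we claim no better bound for the natural policy gradient method of Zhao et al. (2025). The optimal term dominates only when $T\gtrsim H^9d^3\beta$. Non-affine reward classes with $p>H\log\mathcal N$ have leading term $\tilde O(H\sqrt{dpT})$. Theorem 5.1 is a factor $\sqrt{Hd}$ from the lower bound.

## A Proof of Theorem 4.7

Lemmas A.1–A.4 establish the confidence sets, and Lemma A.5 controls the game between the two players. The main step is Lemma A.6, which constructs the weights. Lemma A.7 converts them into a regret bound.

**Conventions.** Since $|\ell|\le3H$, the theorem is trivial when $T<3H^2d\beta$. We therefore assume $T\ge3H^2d\beta$. Let $\iota=C\log(2\mathcal NHT/\delta)$. We invoke at most $CHT(2\mathcal N)^6$ events, each failing with probability at most $4\mathcal Ne^{-\iota}$. For a suitable constant in $\iota$, all hold with probability at least $1-\delta$, and we work on that event. We take $C_0$ large enough that $\beta\ge2\iota$ and $\varepsilon\le1/3$. The symbol $\mathbb E_{\pi^i}$ integrates over a fresh trajectory with all iterates held fixed. Put $f^t_{H+1}=V^t_{H+1}=0$ and
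$$\Gamma=H^2\sqrt{d\beta T},\qquad d_h=1+2\dim_{HT}(\mathcal F_h).$$
Then $\sum_hd_h\le3Hd\le T/H$. Every sequence of at most $T$ points satisfies
$$\sum_i\min\{1,x_i\}\le d_h,\qquad\text{where }x_i=\sup_{e\in\mathcal F_h-\mathcal F_h}\frac{e(z_i)^2}{H+\sum_{j<i}e(z_j)^2}. \tag{7}$$
Indeed, repeat each point $H$ times. Each copy of $z_i$ contributes at least $x_i/(H(1+x_i))\ge\min\{1,x_i\}/(2H)$ to the sum in Definition 4.6.

**Lemma A.1 (Randomized approximation).** For each $h$ and integer $k\ge0$, there is a fixed distribution $\mathsf P_k$ on functions $\mathcal Z\to[-1,1]$ with the following property. Every candidate reward $u$ of stage $h$ admits a distribution $\mathsf Q_k$ such that
$$\mathrm{KL}(\mathsf Q_k\|\mathsf P_k)\le C4^k\kappa,\qquad \sup_s\mathbb E_{u'\sim\mathsf Q_k}\max_a\,(u'-u)(s,a)^2\le C4^{-k}.$$
For $k=0$, both distributions are the point mass at zero.

*Proof.* The case $k=0$ holds because $|u|\le1$. For $k\ge1$, let $n=4^k\lceil\log(2|\mathcal A|)\rceil$. We randomize $r_\theta$ and the integral in (4) independently, then add $c^0_h$, halve and clip. These operations increase neither the divergence nor the error. We use the standard fact that $|\mathcal A|$ centered sub-Gaussian variables with variance proxy $1/n$ have expected maximal square at most $C\log(2|\mathcal A|)/n\le C4^{-k}$.

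For $r_\theta$, one option is the uniform prior on a $2^{-k}$-net of $\Theta$, with posterior the nearest net point. The divergence is at most $p\log(1+2^{k+2})$, and the error is at most $2^{-k}$. In the affine case, extend $r_\theta$ affinely to $\mathbb R^p$. A second option is then the prior $N(\theta^1,I/n)$ with posterior $N(\theta,I/n)$. The divergence is at most $2n$, and the error at each $z$ is centered Gaussian with variance at most $1/n$.

The integral vanishes in the oracle case. Otherwise we use Maurey's sampling argument, replacing the integral term by $(nH)^{-1}\sum_{j\le n}\alpha_{h,\xi_j}f_j$ with i.i.d. $\xi_j\sim\nu$. Under the prior, the $f_j$ are independent and uniform on $\mathcal C_h$. Under the posterior, $f_j=q_{\xi_j}$. The divergence is at most $n\log(2\mathcal N)$, and Hoeffding's lemma gives variance proxy $1/n$. ∎

In the next three lemmas we fix a stage $h$ and write $z_i=z_h^i$, $s_i'=s_{h+1}^i$ and $g_i=g(z_i)$. Sums run over $i<t$, and $\mathbb E_i$ conditions on everything observed before $s_i'$. The next proof adapts the PAC-Bayesian chaining of Audibert and Bousquet (2007).

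**Lemma A.2 (Uniform concentration).** The following holds for all $h<H$, $t\le T$, $f\in\mathcal G_h$, $f'\in\mathcal G_{h+1}$, $g\in\mathcal T_h$ and all candidate rewards $u$ of stage $h+1$. With $V=M(u+f')$, $v=\mathbb V_hMf'$ and $Y_i=f(z_i)-Mf'(s_i')$,
$$\Big|\sum g_i\big(V(s_i')-\mathbb P_hV(z_i)\big)\Big|\le\sum g_i^2\big(v(z_i)+H\big)+\beta, \tag{8}$$
$$\sum g_i^2Y_i^2\le2\sum g_i^2\mathbb E_iY_i^2+\beta,\qquad \sum g_i^2\mathbb E_iY_i^2\le2\sum g_i^2Y_i^2+\beta. \tag{9}$$

*Proof.* Since $g_i^2Y_i^2\le1$, Lemma D.1 gives (9).

For (8), fix $f'$ and $g$, and let $S(W)=\sum g_i(W(s_i')-\mathbb P_hW(z_i))$. The increments of $S(Mf')$ are bounded by 1. The inequality $e^x\le1+x+x^2$ on $[-1,1]$ and Ville's inequality give $S(Mf')\le\sum g_i^2v(z_i)+\iota$.

It remains to bound $S(Z_u)$, where $Z_u=M(u+f')-Mf'$. Let $m=\lceil\log_2T\rceil$ and $Z^k=\mathbb E_{u'\sim\mathsf Q_k}Z_{u'}$. We have $|Z_{u'}-Z_u|(s)\le\max_a|u'-u|(s,a)$. Hence $\|Z^m-Z_u\|_\infty\le C/T$ and $|S(Z_u-Z^m)|\le C$. Also $Z^0=0$.

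For $1\le k\le m$, draw $(u',u'')\sim\mathsf Q_k\otimes\mathsf Q_{k-1}$ and put $W=Z_{u'}-Z_{u''}$. Lemma A.1 gives $\mathbb E W(s)^2\le\sigma_k^2:=C4^{-k}$ for every $s$. So for the increments $X_i$ of $S(W)$, the posterior mean of $X_i^2+\mathbb E_iX_i^2$ is at most $5g_i^2\sigma_k^2$. Apply Lemma D.2 with prior $\mathsf P_k\otimes\mathsf P_{k-1}$ and $\eta=2H/(5m\sigma_k^2)$. Simultaneously for all $u$ and $t$,
$$S(Z^k-Z^{k-1})\le\frac Hm\sum g_i^2+\frac{Cm}{H}\big(\kappa+4^{-k}\iota\big).$$
Summing over $k$ gives $S(Z_u)\le H\sum g_i^2+C(m^2\kappa+m\iota)/H+C$. For large $C_0$ this proves the upper bound in (8). Replacing $g$ by $-g$ gives the lower bound. ∎

**Lemma A.3 (Curiosity estimation).** Let $q_\xi^*=H\mathbb P_hb_\xi$, and let $q^\circ_\xi\in\mathcal C_h$ be nearest to it. With probability at least $1-4\mathcal Ne^{-\beta}$, for all $t\le T$, we have $q^\circ\in\mathcal B_h^t$, and every $q\in\mathcal B_h^t$ satisfies
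$$\int\sum(q_\xi-q_\xi^*)(z_i)^2\,d\nu\le40H^2\beta .$$

*Proof.* For $f\in\mathcal C_h$, put $\Delta_i=(f-q^*_\xi)(z_i)$ and $n_i=Hb_\xi(s_i')-q_\xi^*(z_i)$. By Hoeffding's lemma, $\exp\big(\pm\sum\Delta_in_i/(2H^2)-\sum\Delta_i^2/(8H^2)\big)$ is a supermartingale. Let $e^{\Lambda_\xi}$ be the sum of these processes over $f$ and both signs. Apply Ville's inequality to $\int e^{\Lambda_\xi}d\nu$, and then Jensen's inequality. With the stated probability, $\int\Lambda_\xi d\nu\le\beta$ at all times.

By construction, $|\sum\Delta_in_i|\le\frac14\sum\Delta_i^2+2H^2\Lambda_\xi$. Therefore
$$\tfrac12\sum\Delta_i^2-4H^2\Lambda_\xi\le\mathrm{SE}^t_{h,\xi}(f)-\mathrm{SE}^t_{h,\xi}(q_\xi^*)\le\tfrac32\sum\Delta_i^2+4H^2\Lambda_\xi .$$
For $f=q^\circ_\xi$ we have $\sum\Delta_i^2\le4$, so the left side of (3) is at most $6+8H^2\beta\le10H^2\beta$. For $q\in\mathcal B_h^t$, comparison with $q^\circ$ gives $\frac12\int\sum\Delta_i^2d\nu\le10H^2\beta+6+8H^2\beta\le20H^2\beta$. ∎

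Let $\tilde f_h^t\in\mathcal G_h$ be nearest to $\mathbb P_hV_{h+1}^t$. It is within $\varepsilon$, since $|V^t_{h+1}|\le H-h$. Define
$$e_h^t=f_h^t-\tilde f_h^t,\qquad \bar e_h^t=Q_h^t-u_{\theta^t,h}-\mathbb P_hV^t_{h+1},\qquad v_h^t=\mathbb V_hMf^t_{h+1}.$$

**Lemma A.4 (Optimism and weighted error).** For all $t$ and $h$, we have $V_1^t(s_1)\ge\max_\pi J(\pi,u_{\theta^t})-3H\varepsilon$ and
$$\sum_{i<t}\frac{e_h^t(z_i)^2}{v_h^t(z_i)+2H+H|e_h^t(z_i)|}\le560\beta,\qquad \sum_{i<t}e_h^t(z_i)^2\le2240H^2\beta. \tag{10}$$

*Proof.* We use $\varepsilon\sum|g_i|\le\sum g_i^2+1$ twice.

Take $q_h=q^\circ$ from Lemma A.3 at every stage. Going backwards, take $f_h\in\mathcal G_h$ within $\varepsilon$ of $\mathbb P_hV_{h+1}$. By (8), the left side of (5) is at most $\sum g_i^2(v(z_i)+H+1)+\beta+1$. Since $v(z_i)\le\mathbb E_iY_i^2$, (9) shows that this tuple passes. Its Bellman errors are at most $2\varepsilon$ everywhere, so backward induction gives the first claim.

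The chosen tuple therefore passes as well. For $h=H$ we have $e^t_H=0$. For $h<H$, write $e=e^t_h$ and $v=v_h^t$. Combining (5), (8) and (9), every $g\in\mathcal T_h$ satisfies
$$\sum g_ie(z_i)\le\sum g_i^2\big(4\mathbb E_iY_i^2+v(z_i)+3H+1\big)+7\beta .$$
Since $|V^t_{h+1}-Mf^t_{h+1}|\le1$, at $z_i$ we have $\mathbb E_iY_i^2\le v+(|e|+4/3)^2\le v+4H|e|+4$.

By Assumption 3.2, there are $f_1,f_2\in\mathcal C_h$ within $\varepsilon$ of $\mathbb P_h[(Mf^t_{h+1})^2/H]$ and $\mathbb P_hMf^t_{h+1}$. Then $\hat v=(Hf_1-f_2^2)_+$ satisfies $|\hat v-v|\le3H\varepsilon\le H$. With $W=\hat v+H+H|e|$, we obtain
$$\sum g_ie(z_i)\le20\sum g_i^2W(z_i)+7\beta .$$
Choose $g=e/(40W)\in\mathcal T_h$ to get $\sum e(z_i)^2/W(z_i)\le560\beta$. Both parts of (10) follow from $W\le v+2H+H|e|\le4H^2$. ∎

Let $\Phi^*=\min_\theta\max_\pi\Phi(\pi,\theta)$, and define
$$\bar\Phi_t=V_1^t(s_1)-\tfrac12\hat J_E(r_{\theta^t}),\qquad \gamma_t=\bar\Phi_t-\Phi^*+3H\varepsilon,\qquad \mathcal E_t=\sum_h\mathbb E_{\pi^t}\bar e_h^t .$$
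Optimism gives $\gamma_t\ge0$. Since $\pi^t$ is greedy, telescoping gives $\bar\Phi_t=\Phi(\pi^t,\theta^t)+\mathcal E_t$.

**Lemma A.5 (Coarse bounds).** For all $t\le T$ and $\theta\in\Theta$,
$$\sum_{i\le t}\langle\nabla_\theta\Phi(\pi^i,\theta^i),\theta^i-\theta\rangle\le CH\sqrt{\beta T}, \tag{11}$$
$$\sum_{i\le T}\sum_h\mathbb E_{\pi^i}|\bar e_h^i|\le C\Gamma,\qquad \sum_{i<t}\sum_h\mathbb E_{\pi^i}|\bar e_h^t|\le C\Gamma,\qquad \sum_{i\le T}\sum_h\mathbb E_{\pi^i}|\bar e_h^i-e_h^i|\le C\Gamma/H. \tag{12}$$
Moreover, $\sum_{t\le T}\gamma_t\le C\Gamma$.

*Proof.* Telescoping $\|\theta^i-\theta\|^2$ in (2) gives $\sum_{i\le t}\langle\nabla\phi(\theta^i;\tau^i),\theta^i-\theta\rangle\le2H\sqrt T$. The vectors $n_i=\nabla\Phi(\pi^i,\theta^i)-\nabla\phi(\theta^i;\tau^i)$ are martingale differences of norm at most $2H$, and
$$\sum_i\langle n_i,\theta^i-\theta\rangle\le\sum_i\langle n_i,\theta^i-\theta^1\rangle+2\Big\|\sum_in_i\Big\|_2 .$$
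Lemma D.3 bounds both terms, which proves (11).

Let $\omega_h^i=\min\{1,\sqrt\beta D_h^i\}$, with $D_h^i$ as in (6). This function is determined before episode $i$. For every $t\ge i$, (10) and Lemma A.3 give the pointwise bounds
$$|e_h^t|\le CH\omega_h^i,\qquad |\bar e_h^t-e_h^t|\le C\omega_h^i+\varepsilon .$$
For the second, apply the definition of $D_h^i$ to each $q_\xi-q^*_\xi$ and use Jensen's inequality in $\xi$. By Lemma D.1, (7) and Cauchy–Schwarz,
$$\sum_{i,h}\mathbb E_{\pi^i}\omega_h^i\le2\sum_h\sqrt{\beta d_hT}+H\beta\le C\Gamma/H .$$
This proves (12).

Finally, apply convexity and (11) at a minimizer of $\max_\pi\Phi(\pi,\cdot)$. This gives $\sum_t\Phi(\pi^t,\theta^t)\le T\Phi^*+CH\sqrt{\beta T}$. Together with (12), it yields $\sum_t\gamma_t\le C\Gamma$. ∎

We now construct the weights. Let $U_h^{i,\theta}$ be the value function of $\pi^i$ under $u_\theta$. Let $G_h^i$ be its vector-valued value function under the reward $\frac12\nabla_\theta r_{\theta^i}$. Define
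$$w_h^i=4H+32\big(\mathbb V_hU^{i,\theta^i}_{h+1}+\mathbb V_hG^i_{h+1}\big)\in[H,66H^2],\qquad \rho_h^{t,i}=\Big[(v_h^t+2H-w_h^i)_++H|e_h^t|\Big](z_h^i).$$
The weight $w_h^i$ does not depend on $t$. The denominator in (10) is at most $w_h^i(z_h^i)+\rho_h^{t,i}$.

**Lemma A.6 (One set of weights serves all later rewards).** We have
$$\sum_{i,h}w_h^i(z_h^i)\le CH^2T,\qquad \sum_h\sum_{t\le T}\sum_{i<t}\rho_h^{t,i}\le CHT\Gamma .$$

*Proof.* We use the law of total variance. If $U$ is the value function of a deterministic Markov policy under a scalar or vector reward, then $\sum_h\mathbb E\,\mathbb V_hU_{h+1}(z_h)$ equals the variance of the return. This holds because the centered return is the sum of the orthogonal increments $U_{h+1}(s_{h+1})-\mathbb P_hU_{h+1}(z_h)$.

The returns that define $U^{i,\theta^i}$ and $G^i$ have norm at most $H$. Hence $\sum_h\mathbb E_{\pi^i}w_h^i\le68H^2$. The first claim follows from Lemma D.1 and $T\ge H\beta$.

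For the second claim, fix $i<t$ and set
$$A_h=V_h^t-U_h^{i,\theta^t},\qquad B_h=U_h^{i,\theta^t}-U_h^{i,\theta^i}-\langle G_h^i,\theta^t-\theta^i\rangle .$$
Then
$$Mf^t_{h+1}=(Mf^t_{h+1}-V^t_{h+1})+\big(U^{i,\theta^i}_{h+1}+\langle G^i_{h+1},\theta^t-\theta^i\rangle\big)+A_{h+1}+B_{h+1}.$$
The first summand is bounded by 1. The second has variance at most $2\mathbb V_hU^{i,\theta^i}_{h+1}+8\mathbb V_hG^i_{h+1}$. The variance of a sum of four terms is at most four times the sum of their variances, so
$$(v_h^t+2H-w_h^i)_+\le4\mathbb V_hA_{h+1}+4\mathbb V_hB_{h+1}. \tag{13}$$

*The term $A$.* Along $\pi^i$,
$$A_h(s_h)-\mathbb P_hA_{h+1}(z_h)=\big(V_h^t(s_h)-Q_h^t(z_h)\big)+\bar e_h^t(z_h).$$
The first term on the right is nonnegative. The expectations of the left side sum to $A_1(s_1)$. Using $A_{H+1}=0$ and $|A_h|\le2H$,
$$\sum_h\mathbb E_{\pi^i}\mathbb V_hA_{h+1}\le\sum_h\mathbb E_{\pi^i}\big[A_h^2-(\mathbb P_hA_{h+1})^2\big]\le4H\Big(A_1(s_1)+2\sum_h\mathbb E_{\pi^i}|\bar e_h^t|\Big). \tag{14}$$

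*The term $B$.* The function $B_h$ is a value function of $\pi^i$. Its return differs by a constant from
$$\mathsf B(\tau)=\phi(\theta^t;\tau)-\phi(\theta^i;\tau)-\langle\nabla\phi(\theta^i;\tau),\theta^t-\theta^i\rangle .$$
Convexity and the gradient bound give $0\le\mathsf B\le4H$. Therefore
$$\sum_h\mathbb E_{\pi^i}\mathbb V_hB_{h+1}=\mathrm{Var}_{\pi^i}(\mathsf B)\le4H\,\mathbb E_{\pi^i}\mathsf B. \tag{15}$$

*Summation.* We have $A_1(s_1)=\bar\Phi_t-\Phi(\pi^i,\theta^t)$. The cross term $\Phi(\pi^i,\theta^t)$ cancels when we add $\mathbb E_{\pi^i}\mathsf B$:
$$A_1(s_1)+\mathbb E_{\pi^i}\mathsf B=\gamma_t-\gamma_i+\mathcal E_i+\langle\nabla\Phi(\pi^i,\theta^i),\theta^i-\theta^t\rangle .$$
Sum (13)–(15) over $i<t$. Use $\gamma_i\ge0$, (12), and (11) at $\theta=\theta^t$. This gives
$$\sum_{i<t}\sum_h\mathbb E_{\pi^i}(v_h^t+2H-w_h^i)_+\le CH(T\gamma_t+\Gamma).$$

For each fixed $f'\in\mathcal G_{h+1}$, the variables $(\mathbb V_hMf'+2H-w_h^i)_+(z_h^i)$ are adapted and lie in $[0,H^2]$. Lemma D.1 and a union bound over $f'$ transfer the last display to the observed points. The cost is a factor 2 and an additive $H^3\beta\le H\Gamma$. Also, (10) and Cauchy–Schwarz give $\sum_h\sum_{i<t}H|e_h^t(z_h^i)|\le CH^3\sqrt{\beta T}\le CH\Gamma$. Summing over $t$ and using $\sum_t\gamma_t\le C\Gamma$ completes the proof. ∎

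**Lemma A.7 (Eluder bound with imperfect weights).** Fix $h$. Let $z_t\in\mathcal Z$, $e_t\in\mathcal F_h-\mathcal F_h$, $w_t\in[H,66H^2]$, $\rho_{t,i}\ge0$ and $\beta_0\ge1$. Suppose that for all $t\le T$,
$$\sum_{i<t}e_t(z_i)^2\le H^2\beta_0,\qquad\sum_{i<t}\frac{e_t(z_i)^2}{w_i+\rho_{t,i}}\le\beta_0 .$$
With $l=\log(2H)$ and $R=\sum_t\sum_{i<t}\rho_{t,i}$,
$$\sum_t|e_t(z_t)|\le C\sqrt{l\beta_0d_h\textstyle\sum_tw_t}+CHd_h\sqrt{l\beta_0R/T}+ClHd_h .$$

*Proof.* Apply (7) to the subsequence indexed by any $I\subseteq[T]$. At most $d_h$ of its indices have ratio above 1, and each costs at most $2H$. Cauchy–Schwarz on the others gives
$$\sum_{t\in I}|e_t(z_t)|\le2Hd_h+\Big(d_h\sum_{t\in I}\Big(H+\sum_{i\in I,\,i<t}e_t(z_i)^2\Big)\Big)^{1/2}. \tag{16}$$

Let $x_i$ be the ratio in (7) for the full sequence, and let $I_0=\{i:x_i>Hd_h/T\}$. Since $Hd_h\le T$, we have $|I_0|\le T/H$. By (16), the set $I_0$ contributes at most $2Hd_h+\sqrt{2\beta_0d_hHT}$. This is within the claimed bound because $HT\le\sum_tw_t$.

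For $i\notin I_0$ and $t>i$, the definition of $x_i$ gives $e_t(z_i)^2\le2H^3\beta_0d_h/T$. Partition $[T]\setminus I_0$ into $O(l)$ sets, on each of which the weights differ by at most a factor 2. Take $t$ in such a set $I$, and put $R_t=\sum_{i<t}\rho_{t,i}$. If $i\in I$ and $\rho_{t,i}\le H$, then $w_i+\rho_{t,i}\le3w_t$. At most $R_t/H$ indices have $\rho_{t,i}>H$. Hence
$$\sum_{i\in I,\,i<t}e_t(z_i)^2\le3\beta_0w_t+2H^2\beta_0d_hR_t/T .$$
Substitute this into (16) and apply Cauchy–Schwarz over the $O(l)$ sets. ∎

*Proof of Theorem 4.7.* Assumption 4.3 gives $|\ell(\pi,r_\theta)+2\Phi(\pi,\theta)|\le\epsilon_E$. By weak duality, $\ell^*\ge-2\Phi^*-\epsilon_E$. Also, $\gamma_t\ge0$ means $\Phi^*\le\Phi(\pi^t,\theta^t)+\mathcal E_t+3H\varepsilon$. Convexity and (11) then give
$$\begin{aligned}\mathrm{Regret}(T')&\le2\Big(T'\Phi^*-\min_\theta\sum_{t\le T'}\Phi(\pi^t,\theta)\Big)+2\epsilon_ET'\\&\le2\sum_{t\le T}\sum_h\mathbb E_{\pi^t}|\bar e_h^t|+CH\sqrt{\beta T}+2\epsilon_ET'.\end{aligned} \tag{17}$$
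The first entry of the minimum follows from (12). The proof of (12) is unchanged if the regularizer $H$ in (6) is replaced by $H^2$, so this entry also holds with $\dim_T$.

For the second entry, (12) and Lemma D.1 give
$$\sum_{t,h}\mathbb E_{\pi^t}|\bar e_h^t|\le2\sum_{t,h}|e_h^t(z_h^t)|+CH^2\beta+C\Gamma/H .$$
By (10), Lemma A.7 applies at every stage with $\beta_0=2240\beta$, $w_i=w_h^i(z_h^i)$ and $\rho_{t,i}=\rho_h^{t,i}$. Let $X=\sqrt{lH^3d\beta T}$. Lemma A.6, Cauchy–Schwarz and $\sum_hd_h\le3Hd$ yield
$$\sum_{t,h}|e_h^t(z_h^t)|\le CX+CH^2d\sqrt{l\beta H\Gamma}+ClH^2d .$$
Since $\Gamma=X\sqrt{H/l}$ and $1\le l\le H$, we have $\Gamma/H\le X$ and
$$H^2d\sqrt{l\beta H\Gamma}=\sqrt{X\cdot\sqrt l\,H^{11/2}d^2\beta}\le X+H^6d^2\beta .$$
Substituting into (17) proves the theorem. ∎

## B Proof of Theorem 4.9

**Part (a).** We adapt the chain construction of Zhou et al. (2021) to a product action set and a curiosity reward.

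*The instances.* The states are the real numbers $o=0$, $x=\frac12$, $y=-\frac12$ and $g=1$, with $s_1=x$. The actions are $[K]^L\cup\{\perp\}$. The states $o$ and $g$ are absorbing, $y$ always leads to $g$, and $\perp$ leads from $x$ to $o$. Each stage has a hidden vector $k_h\in[K]^L$. From $x$, an action $a\in[K]^L$ leads to $y$ with probability
$$\frac1{4H}+\Delta\,\#\{j:a_j=k_{h,j}\},\qquad\Delta=\frac18\sqrt{\frac K{HT}},$$
and otherwise stays at $x$. Since $T\ge HKL^2$, this probability is at most $1/(2H)$.

The expert always plays $\perp$. The model that always predicts $o$ fits the demonstrations exactly. Take $\mathcal L(\hat s,s')=(\hat s-s')^2$, $\lambda=1$ and $\mathcal R=\{0\}$. Then $\bar c$ equals 1 at $y$ and $g$, equals $\frac14$ at $(x,a)$ for $a\ne\perp$, and is 0 elsewhere. Neither $\bar c$ nor the demonstrations depend on the hidden vectors. The regret (1) is the ordinary regret for the reward $\bar c$.

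*The class.* Let $\mathcal F_h$ consist of all $\mathbb P_hV$, over all hidden vectors and all $|V|\le H$. Discretizing the four values of $V$ gives the bound on $\mathcal N$.

The class is linear in $n=KL+2$ features of norm at most 1. These are $(\mathbf 1\{a_j=k\}/L)_{j,k}$ at the pairs $(x,a)$ with $a\ne\perp$, and two indicators for the pairs that lead surely to $o$ or to $g$. All coefficients lie in $[-H,H]$, so differences of coefficient vectors have squared norm at most $4nH^2$. The ratio in Definition 4.6 is thus at most the squared elliptical norm with ridge $1/(4n)$. The elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11) bounds the sum of these truncated norms by $2n\log(1+4HT)$.

*The regret.* Playing $\perp$ at $x$ yields neither reward nor information, so we may assume the learner never does so. We may also assume that it draws, before episode $t$, the actions $a_h^t$ that it will play while at $x$.

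The process stays at $x$ throughout with probability at least $(1-\frac1{2H})^H\ge\frac12$. The optimal values therefore satisfy $V^*_{h+1}(y)=H-h$ and $V^*_{h+1}(x)\le\frac58(H-h)$. Summing the action gaps at stages $h\le H/2$ gives
$$\mathbb E\,\mathrm{Regret}(T)\ge\frac{3H\Delta}{32}\sum_{h\le H/2}\sum_{j\le L}\mathbb E\,\#\{t:a^t_{h,j}\ne k_{h,j}\}. \tag{18}$$

Fix $(h,j)$ and all other hidden coordinates. Let $P_k$ be the law of the interaction when $k_{h,j}=k$. Let $P_0$ be the law with this coordinate's bonus removed, and put $N_k=\#\{t:a^t_{h,j}=k\}$. The relevant Bernoulli parameters lie in $[\frac1{4H},\frac12]$, so the chain rule gives $\mathrm{KL}(P_0\|P_k)\le8H\Delta^2\mathbb E_0N_k$. By the inequalities of Pinsker and Jensen,
$$\frac1K\sum_k\mathbb E_kN_k\le\frac TK+T\sqrt{4H\Delta^2T/K}\le\frac{3T}4 .$$
Under uniform hidden vectors, each expectation on the right of (18) is thus at least $T/4$. The average regret is $\Omega(H^2L\Delta T)=\Omega(L\sqrt{H^3KT})$.

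**Part (b).** Take one state, actions $\pm1$, $\bar c=0$, and $r_\theta(a)=\theta a$ for $|\theta|\le1$. Let the demonstrations be one all-plus and one all-minus trajectory. The two experts whose mean actions are $\pm\epsilon_E/H$ both satisfy Assumption 4.3, and $\ell^*=0$ for both. The learner's behavior has the same law under them. Its regret is $|\pm\epsilon_ET-\sum_tJ(\pi^t,r_1)|$, and the average of these two values is at least $\epsilon_ET$. ∎

## C Proof of Theorem 5.1

*Number of phases.* Consider an episode $t$ of a phase that began at $t_0$. The stopping rule gives $\sum_{t_0\le i<t}D_h^{t_0}(z_h^i)^2<1$ for every $h$. Each denominator in (6) has therefore at most doubled, and $(D_h^t)^2\ge(D_h^{t_0})^2/2$. A phase ended by stage $h$ contributes at least $1/2$ to the sum in (7). So there are at most $1+2\sum_hd_h\le7Hd$ phases.

*Accuracy of $\hat c$.* Fix $h$ and $z$. Apply Lemma A.3 with radius $\beta'$ and the single target $b=c_h(z,\cdot)$. Its proof does not depend on how the actions are chosen. Except with probability $4\mathcal Ne^{-\beta'}$, in all phases, $|\hat f_{h,z}(z)/H-\bar c_h(z)|\le7\sqrt{\beta'}D_h^{t_0}(z)$. This implies
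$$0\le\hat c_h(z)-\bar c_h(z)\le14\min\{1,\sqrt{\beta'}D_h^{t_0}(z)\}. \tag{19}$$
Let $\mathcal S_h^{\rm bad}$ be the random set of states at which (19) fails for some action in some phase. A fixed state belongs to it with probability at most $4\mathcal Ne^{-\beta}$.

We show that no policy reaches this set often. For $h\ge2$ and each $f\in\mathcal C_{h-1}$, fix $z_f$ with $f(z_f)\ge\sup f-\varepsilon$. By Assumption 3.2, the function $H\mathbb P_{h-1}(\mathcal S^{\rm bad}_h|\cdot)$ is within $\varepsilon$ of some such $f$. Hence
$$\sup_z\mathbb P_{h-1}(\mathcal S^{\rm bad}_h|z)\le\sum_{f\in\mathcal C_{h-1}}\mathbb P_{h-1}(\mathcal S^{\rm bad}_h|z_f)+3\varepsilon/H .$$
By Fubini's theorem, the sum has expectation at most $8\mathcal N^2e^{-\beta}$. Apply Markov's inequality and a union bound over $h$. With probability at least $1-\delta/4$, we have $s_1\notin\mathcal S_1^{\rm bad}$, and every policy is in $\mathcal S_h^{\rm bad}$ at stage $h$ with probability at most $3\varepsilon$.

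*Regret.* Let $\hat\ell$ and $\hat\ell^*$ be the loss and its minimax value with the current $\hat c$ in place of $\bar c$. On the event above, $\hat\ell^*\le\ell^*+3H\varepsilon$ and
$$\ell(\pi^t,r)\le\hat\ell(\pi^t,r)+14\sum_h\mathbb E_{\pi^t}\min\{1,\sqrt{\beta'}D_h^{t_0}\}+3H\varepsilon .$$
In a phase of length $n$, the stopping rule and Cauchy–Schwarz give $\sum_t\min\{1,D_h^{t_0}(z_h^t)\}\le\sqrt{2n}$. By Lemma D.1, with probability at least $1-\delta/4$, the correction terms sum to $\tilde O(\sqrt{H^3d\beta'T}+H\beta')$.

The proof of Theorem 4.7 in the oracle case applies to any known curiosity function with values in $[0,1]$. It therefore holds for each copy, conditionally on the past, even if the copy is stopped early. There are at most $T$ copies, so all succeed with probability at least $1-\delta/2$.

The regret (1) is subadditive over consecutive blocks of episodes. A phase of length $n$ thus has $\hat\ell$-regret at most $\tilde O(\sqrt{H^3d\beta n}+H^6d^2\beta)+2\epsilon_En$. Summing over at most $7Hd$ phases by Cauchy–Schwarz proves the theorem. ∎

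## D Auxiliary Lemmas

Here $\mathbb E_i$ is the conditional expectation given the past before the $i$-th variable. Ville's inequality states that a nonnegative supermartingale with initial value $m_0$ ever exceeds $x$ with probability at most $m_0/x$.

**Lemma D.1.** Let $X_i\in[0,b]$ be adapted. With probability at least $1-2e^{-\iota}$, for all $t$,
$$\sum_{i\le t}X_i\le2\sum_{i\le t}\mathbb E_iX_i+2b\iota,\qquad\sum_{i\le t}\mathbb E_iX_i\le2\sum_{i\le t}X_i+2b\iota .$$

*Proof.* On $[0,1]$, we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. So $\exp(\sum(X_i-2\mathbb E_iX_i)/b)$ and $\exp(\sum(\mathbb E_iX_i/2-X_i)/b)$ are supermartingales. Apply Ville's inequality. ∎

**Lemma D.2.** Let $X_i(\omega)$ be a bounded martingale difference sequence for each parameter $\omega$. Fix a prior $\mathsf P$ on $\omega$ and $\eta>0$. With probability at least $1-e^{-\iota}$, for all $t$ and all distributions $\mathsf Q$,
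$$\sum_{i\le t}\mathbb E_{\mathsf Q}X_i\le\frac\eta2\sum_{i\le t}\mathbb E_{\mathsf Q}\big[X_i^2+\mathbb E_iX_i^2\big]+\frac{\mathrm{KL}(\mathsf Q\|\mathsf P)+\iota}\eta .$$

*Proof.* For all real $x$, we have $e^{x-x^2/2}\le1+x+x^2/2$. Hence $\exp\big(\sum(\eta X_i-\frac{\eta^2}2(X_i^2+\mathbb E_iX_i^2))\big)$ is a supermartingale, as in Bercu and Touati (2008). Apply Ville's inequality to its $\mathsf P$-average. Then use the variational inequality $\mathbb E_{\mathsf Q}F\le\mathrm{KL}(\mathsf Q\|\mathsf P)+\log\mathbb E_{\mathsf P}e^F$. ∎

**Lemma D.3 (Pinelis, 1994, Theorem 3.5).** Let $X_1,\dots,X_T$ be martingale differences in a Hilbert space with $\|X_i\|\le b$. With probability at least $1-2e^{-\iota}$,
$$\max_{t\le T}\Big\|\sum_{i\le t}X_i\Big\|\le b\sqrt{2T\iota}.$$
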